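# Müntz-SINDy: The Logarithmic Price of Selecting Terms from a Monomial Library

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse identification of nonlinear dynamics (SINDy) can choose among $2^P$ submodels of a library with $P$ terms. Inference after this choice typically withholds information from the selector or pays for the number of submodels. We ask how many of the submodels are actually different. For a monomial library, sufficiently rich weak weights, and a scalar trajectory that does not change sign, the answer is $\exp\{\Theta((\log P)^3)\}$. We then bound the multiplier that protects confidence intervals against every rule selecting at most $s$ terms. Its order lies between $\sqrt{\log\log P}+\log s$ and $\sqrt{\log\log P}+(\log s)^{3/2}$, whereas counting models gives $\sqrt{s\log(eP/s)}$. The lower order is exact when the trajectory starts or ends at zero. Finally, we construct simultaneous intervals for the noise-free coefficients without splitting the data. They allow a noisy design, an estimated variance, and a growing library.

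**Keywords:** Sparse identification of nonlinear dynamics; post-selection inference; PoSI constant; Müntz spaces; metric entropy.

## 1 Introduction

SINDy (Brunton et al., 2016) describes a dynamical system by a few terms chosen from a library, most often the monomials $1,x,\ldots,x^{P-1}$. Because the data determine the choice, ordinary confidence intervals for the chosen coefficients can undercover.

Islam et al. (2026) address this with PSI-SINDy, which thins a noisy trajectory into four independent views and gives only one to the selector. As a comparator, they multiply $p$-values by the number of eligible models. That number is exponential in $P$, so letting the selector see all the data appears expensive.

This raises a question about the library itself. *How many different models does it contain, and how much selection bias can they produce?*

Collinearity of the monomials does not settle the question, because inference depends on residualized columns. For example, take columns $z_0$ and $z_0+\epsilon z_j$ with $z_j\perp z_0$. They are nearly identical, yet their submodels reproduce every residualized direction of the arbitrary design $(z_j)$.

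The key observation is that the span of a set of monomials is determined, up to a small angle, by a few rounded power sums of its exponents. A single residualized direction is determined by still fewer.

**Contributions.**

- We show that the logarithm of the number of distinguishable submodels has order $(\log P)^3$. Representatives can be listed in quasi-polynomial time, which gives an approximation scheme for best-subset selection.
- We determine the simultaneous post-selection (PoSI) constant up to a factor $\sqrt{\log 2s}$, and up to a constant when the trajectory reaches zero. In the latter case, protection against all $2^P$ submodels costs a factor of order $\log P$.
- We give asymptotically valid simultaneous intervals for the noise-free best linear approximation (BLA) coefficients, with a polylogarithmic multiplier and $P$ growing as a power of the sample size.

**Related Work.** Berk et al. (2013) introduced the PoSI constant. Over all submodels its order ranges from $\sqrt{\log P}$, for orthogonal designs, to $\sqrt P$. Bachoc et al. (2018) treat it as a Gaussian width, record the general bound $\sqrt{2s\log(6P/s)}$, and improve this under a restricted isometry condition. That improvement gives nothing for monomials, whose neighboring correlations tend to one. To our knowledge, the growth of the constant for this design has not been determined.

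Other approaches randomize the selector (Perry et al., 2026) or restrict attention to plausible models (Zrnic and Fithian, 2024). The BLA guarantee of PSI-SINDy assumes a fixed library and a known variance. Our intervals combine a smoothed trajectory, as in Brunel et al. (2014), with a plug-in Gaussian quantile, as in Bachoc et al. (2020).

Several ingredients are borrowed. The orthogonal functions in Appendix A are the Müntz–Legendre functions (Borwein et al., 1994), and moving the zeros of a Laplace transform is classical (Levinson, 1940). Covers by matched power sums were developed for Poisson binomial laws by Daskalakis and Papadimitriou (2015) and Diakonikolas et al. (2016). They reflect the squared-logarithmic entropy of analytic functions (Kolmogorov and Tikhomirov, 1959). The interpolation step in Appendix C is in the spirit of Sneiberg (1974).

## 2 Problem Setup

### 2.1 Weak-form design and inferential target

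We observe $x_m=x^\star(t_m)+\sigma\varepsilon_m$ at $M$ equally spaced times in $[0,1]$, with $\sigma>0$ and independent standard normal errors. Let $P\ge3$, and let $\mathcal P$ be the polynomials of degree below $P$. For $S\subseteq[P]=\{1,\ldots,P\}$, put $\mathcal P_S=\operatorname{span}\{x^{j-1}:j\in S\}$.

Let the weak weights $\psi_k$ vanish at both endpoints, and let $\Pi_\Psi$ project $L^2(0,1)$ onto the closed span of their derivatives. For a trajectory $z$, define

$$
X_zp=\Pi_\Psi\int_0^{\,\cdot}p(z(t))\,dt,\qquad
p_S(z)=\operatorname*{arg\,min}_{p\in\mathcal P_S}\|\Pi_\Psi z-X_zp\|.
$$

Let $\beta_{j,S}(z)$ be the coefficient of $x^{j-1}$ in $p_S(z)$. The noise-free design is $X=X_{x^\star}$, and the target is $\beta_{j,S}=\beta_{j,S}(x^\star)$.

For finitely many weights, integration by parts identifies this regression, up to scale and isometry, with the dense-grid limit of the whitened regression in Islam et al. (2026). Thus $\beta_{j,S}$ is their limiting BLA coefficient. We write $X^\infty$ for the design with *complete* weights, for which $\Pi_\Psi$ only subtracts the mean.

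### 2.2 The price of selection

Let $\Pi_S$ project onto $X\mathcal P_S$. For $j\in S$, let $\ell_{j,S}$ be column $j$, residualized on the other columns of $S$ and normalized. Then

$$\ell_{j,S}\otimes\ell_{j,S}=\Pi_S-\Pi_{S\setminus j}. \tag{1}$$

**Definition 1 (PoSI width).** For a standard Gaussian vector $g$ and $1\le s\le P$,

$$\Gamma(P,s)=\mathbb E\max_{j\in S,\ |S|\le s}|\langle g,\ell_{j,S}\rangle|.$$

The PoSI constant is the $(1-\alpha)$-quantile of this maximum. When the design is known, it is the smallest multiplier of the standard error that is valid for every selection rule. By Gaussian concentration, its distance from $\Gamma(P,s)$ is bounded in terms of $\alpha$ alone.

### 2.3 Assumptions

**Assumption 1 (Sign-preserving trajectory).** The trajectory $x^\star$ is $C^4$, its derivative never vanishes, and its range is $I=[a,b]$ with $0\le a<b$.

The derivative condition is automatic for a nonconstant solution of a smooth scalar autonomous equation. Nonpositive trajectories are covered by changing sign.

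**Assumption 2 (Resolving weights).** For all $p\in\mathcal P$, $\|X^\infty p-Xp\|\le P^{-1}\|X^\infty p\|$.

This holds for complete weights and, for each $P$, for every sufficiently long initial segment of a complete sequence.

Let $|p|_I$ be the smallest $L^2(I)$ norm of an antiderivative of $p$. The *distortion* $\kappa$ of a design is the ratio of the largest to the smallest value of $\|Xp\|/|p|_I$. Under Assumptions 1 and 2, $\kappa$ is bounded uniformly in $P$ (Appendix A). No bound on the conditioning of the monomial columns is imposed.

Unless stated otherwise, $c,C>0$ depend only on $x^\star$.

## 3 Müntz-SINDy

### 3.1 Counting distinguishable models

The first result applies to any injective linear design on $\mathcal P$, including a finite-grid design.

**Theorem 1 (Effective model count).** *Let $I=[a,b]$ with $0\le a<b$, and let $X$ have distortion $\kappa$. The following hold with absolute constants $c,C$.*

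*(i) For $0<\epsilon\le1$, the supports of size at most $s$ split into at most*

$$\mathcal N=\exp\{C\log P\,\log^2(2\kappa s/\epsilon)\}$$

*classes, such that $|S|=|T|$ and $\|\Pi_S-\Pi_T\|\le\epsilon$ within each class. The partition depends only on $P$, $s$ and $\epsilon/\kappa$. One member of each class can be listed in $\mathcal N^{O(1)}$ operations.*

*(ii) For $P\ge P_0(I)$, there are at least $\exp\{c(\log P)^3\}$ supports whose projectors are pairwise at distance at least $1/(3\kappa)$.*

For every response $y$ and every model size, the list in (i) contains a support of that size whose residual norm is within $\epsilon\|y\|$ of the optimum. For bounded $\kappa$, best-subset selection to this accuracy therefore needs only $P^{O(\log^2(P/\epsilon))}$ least-squares fits.

### 3.2 The PoSI constant

A union bound over these classes gives $\Gamma(P,P)\le C(\log P)^{3/2}$. More is true, because each residualized direction is concentrated on a limited range of frequencies in the variable $\log x$.

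**Theorem 2 (Price of monomial selection).** *Under Assumptions 1 and 2, for all $1\le s\le P$,*

$$c\bigl\{\sqrt{\log\log P}+\log 2s\bigr\}\le\Gamma(P,s)\le\sqrt{2\log\log P}+C(\log 2s)^{3/2}.$$

*If $a=0$, the exponent $3/2$ can be replaced by $1$. In that case*

$$\Gamma(P,s)\asymp\sqrt{\log\log P}+\log 2s,\qquad \Gamma(P,P)\asymp\log P.$$

For fixed $s$, selection from monomials is therefore much cheaper than selection from orthogonal columns. For $s=P$ it is more expensive, but far cheaper than the order $\sqrt P$ given by counting models.

The same proof covers ordinary polynomial regression in $L^2(w\,dx)$, with a mandatory intercept and a positive $C^2$ density $w$ on $I$. One replaces the operator $J$ in Appendix A by the identity.

### 3.3 Simultaneous inference for the noise-free BLA

We now account for noise in the design. Let $\widehat x$ be the piecewise cubic least-squares fit to all observations on $\lceil M^{1/5}\rceil$ equal subintervals. Write its noise component as $\sigma M^{-1/2}\mathcal L\varepsilon$, where $\mathcal L:\mathbb R^M\to L^2(0,1)$ is known.

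At a trajectory $z$, let $\ell$ be the normalized residualized column for $(j,S)$. Write $\ell=X_zr$ with $r\in\mathcal P_S$, and let $\varrho_{j,S}>0$ be the coefficient of $x^{j-1}$ in $r$. Define

$$\phi_{j,S}(t)=\ell(t)-p_S'(z(t))\int_t^1\ell+r'(z(t))\int_t^1(\Pi_\Psi z-X_zp_S), \tag{2}$$

$$\tau_{j,S}=\bigl(\|\mathcal L^*\phi_{j,S}\|^2+P^{-1}\bigr)^{1/2},\qquad \mathbf u_{j,S}=\mathcal L^*\phi_{j,S}/\tau_{j,S}.$$

Differentiating the normal equations and pairing with $r$ shows that $\varrho_{j,S}\phi_{j,S}$ is the gradient of $\beta_{j,S}(z)$.

Hats denote evaluation at $\widehat x$, and unhatted quantities are evaluated at $x^\star$. Let $\widehat k$ be the conditional $(1-\alpha)$-quantile of $\max_{j,S}|\langle\widehat{\mathbf u}_{j,S},g\rangle|$ for independent $g\sim N(0,\mathrm{Id}_M)$. For fixed $\delta>0$, report

$$\mathcal I_{j,S}=\widehat\beta_{j,S}\pm\{(1+\delta)\widehat k+\delta\}\,\widehat\sigma\,\widehat\varrho_{j,S}\,\widehat\tau_{j,S}/\sqrt M,$$

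or $\mathbb R$ if $X_{\widehat x}$ is not injective.

**Theorem 3 (Inference without thinning).** *There is an absolute $c_0>0$ with the following property. Suppose Assumptions 1 and 2 hold, $3\le P\le M^{c_0}$, and $\widehat\sigma\to\sigma$ in probability. Then, for fixed $0<\alpha<1$,*

$$\liminf_{M\to\infty}\mathbb P\{\beta_{j,S}\in\mathcal I_{j,S}\text{ for all }j\in S\subseteq[P]\}\ge1-\alpha.$$

*With probability tending to one, $\widehat k\le C(\log P)^{3/2}+\sqrt{2\log(1/\alpha)}$.*

The selector may use all the data in any way, and the selected model may be misspecified. The guarantee is simultaneous over supports. Unlike that of PSI-SINDy, it is not conditional on the selected support.

## 4 Conclusion

A scalar monomial library contains only quasi-polynomially many distinguishable models. Protection against arbitrary selection among them costs a polylogarithmic factor, even when the design is noisy.

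When $a>0$, our bounds on the PoSI constant still differ by up to $\sqrt{\log 2s}$. Theorems 2 and 3 do not cover multistate systems or trajectories that cross zero, such as the main simulated trajectory of Islam et al. (2026). The results concern the multiplier, and the standard errors themselves can be very large for large supports. We have not optimized constants or run experiments, so we claim no numerical advantage for small libraries.

# Appendices

## A Reduction to exponential sums

### A.1 Standard facts

The *gap* between two subspaces is the norm of the difference of their projectors. It equals the largest distance from a unit vector in either subspace to the other. A linear map of condition number $\kappa$ therefore multiplies gaps by at most $\kappa$. For unit vectors,

$$\min_\pm\|\ell\pm\ell'\|\le\sqrt2\,\|(\ell\otimes\ell-\ell'\otimes\ell')\ell\|. \tag{A.1}$$

For $n$ vectors of norm at most $r$,

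$$\mathbb E\max_i|\langle g,v_i\rangle|\le r\sqrt{2\log 2n}. \tag{A.2}$$

We also use Gaussian concentration and the Dudley and Sudakov inequalities (Ledoux and Talagrand, 1991).

For a polynomial $F$ of degree at most $d\ge1$ on a fixed interval $I$, the Nikolskii, Markov and Remez inequalities (Borwein and Erdélyi, 1995) give

$$\|F\|_\infty\le Cd\|F\|_2,\qquad \|F'\|_\infty\le Cd^2\|F\|_\infty,\qquad \|F\|_\infty\le(4|I|/|E|)^d\sup_E|F|, \tag{A.3}$$

where $E\subseteq I$ has positive measure.

### A.2 Change of variables

Rescaling the state only rescales columns, so take $b=1$. Let $w(x)=1/|\dot x^\star|$ at the time when $x^\star=x$, and put

$$JF(x)=w(x)F(x)-\int_a^xw'F.$$

This is a Volterra perturbation of multiplication by $w$, so it is boundedly invertible on $L^2(I)$. Also $(JF)'=wF'$ and $J1=w(a)$. Changing variables from $t$ to $x$ gives

$$\|X^\infty F'\|=\min_{\theta\in\mathbb R}\|\sqrt w\,J(F-\theta)\|_{L^2(I)}\asymp|F'|_I.$$

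Under Assumption 2 it follows that $\|Xp\|\asymp|p|_I$, so $\kappa\le C$.

Set $L=\log(1/a)\in(0,\infty]$ and $\chi=\mathbf 1_{(0,L)}$. The map $UF(u)=e^{-u/2}F(e^{-u})$ is unitary from $L^2(I)$ to $L^2(0,L)$. It sends $x^j$ to $e^{-\lambda_ju}$, where $\lambda_j=j+\frac12$. For $S\subseteq\{0,\ldots,P\}$, define

$$\mathcal K_S=\operatorname{span}\{e^{-\lambda_ju}\mathbf 1_{u>0}:j\in S\}\subset L^2(\mathbb R).$$

Let $\mathcal A$ be a constant multiple of $U\sqrt w\,JU^{-1}\chi$, scaled so that

$$c\|\chi f\|\le\|\mathcal Af\|\le\|\chi f\|. \tag{A.4}$$

One isometry then identifies $\operatorname{span}(1,X^\infty\mathcal P_S)$ with $\mathcal A\mathcal K_{S\cup\{0\}}$ for every $S\subseteq[P]$.

### A.3 Half-line geometry

Write $\widehat f(z)=\int f(u)e^{-zu}du$. Functions of $z$ act as Fourier multipliers at $z=i\omega$. Let $Q_+$ be multiplication by $\mathbf 1_{u>0}$, and set

$$B_S(z)=\prod_{j\in S}\frac{\lambda_j-z}{\lambda_j+z},\qquad B_S(i\omega)=\exp\Bigl\{-2i\sum_{j\in S}\arctan\frac{\omega}{\lambda_j}\Bigr\}.$$

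A function in $L^2(0,\infty)$ is orthogonal to $\mathcal K_S$ exactly when its transform vanishes at each $\lambda_j$, $j\in S$. That orthogonal complement is therefore $B_SL^2(0,\infty)$, and the projector onto $\mathcal K_S$ is $Q_+-B_SQ_+\overline B_S$. The unit vector $e_{j,S}\in\mathcal K_S\ominus\mathcal K_{S\setminus j}$ has transform

$$\widehat e_{j,S}(z)=B_{S\setminus j}(z)\frac{\sqrt{2\lambda_j}}{\lambda_j+z}. \tag{A.5}$$

Adding indices one at a time gives an orthonormal basis of $\mathcal K_S$.

**Lemma A.1 (Tail bound).** *Let $\lambda_j\ge\Lambda$ for $j\in H$. Let $m$ be a product of factors $\pm(z-b_1)/(z+b_2)$ with $0<b_1\le b_2$ and $b_2\ge\Lambda$. Suppose $|H|$ plus the number of factors is at most $n$, and put $\nu=\Lambda/(2n)$. Then $\|e^{\nu u}mf\|\le5\sqrt n\|f\|$ for $f\in\mathcal K_H$.*

*Proof.* On $\operatorname{Re}z=-\nu$, each factor of $m$ and each Blaschke factor in (A.5) has modulus at most $(2n+1)/(2n-1)$. Their product is at most $3$. The last factor in (A.5) has Plancherel norm at most $\sqrt2$ on that line. Each basis vector thus contributes at most $3\sqrt2$, and Cauchy–Schwarz completes the proof. ∎

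## B Covering the submodels

**Lemma B.1 (Signatures).** *Split a finite index set into $k$ blocks. Suppose that, for $j$ in block $i$ and $\omega$ in a given set,*

$$G_j(\omega)=\sum_{r\ge0}a_{ir}(\omega)\zeta_j^r,\qquad \zeta_j\in[-\tfrac13,\tfrac13],\qquad |a_{ir}|\le1\quad(r\ge1).$$

*For $0<\delta\le\frac12$, the subsets of size at most $s$ split into at most $\exp\{Ck\log^2(2s/\delta)\}$ classes, with $C$ absolute. Within a class, $|S|=|T|$ and $\sup_\omega|\sum_SG_j-\sum_TG_j|\le\delta$.*

*Proof.* Put $d=\lceil\log_3(2s/\delta)\rceil$. Round each $\zeta_j^r$, $1\le r\le d$, down to a multiple of $\delta/(4sd)$. The signature of a subset lists, for each block, its cardinality and the $d$ sums of rounded powers. Each entry has at most $(2s/\delta)^C$ possible values, which gives the count.

For equal signatures, rounding contributes at most $2sd\cdot\delta/(4sd)=\delta/2$. The powers above $d$ contribute at most $s3^{-d}\le\delta/2$. ∎

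The hypothesis holds for $G_j=\log(\lambda_j-i\omega)$, for all real $\omega$, with dyadic blocks $y\le\lambda_j<2y$. Indeed, with $y_0=3y/2$ and $\zeta_j=\lambda_j/y_0-1$,

$$\log(\lambda_j-i\omega)=\log(y_0-i\omega)+\sum_{r\ge1}\frac{(-1)^{r+1}}r\Bigl(\frac{y_0}{y_0-i\omega}\Bigr)^r\zeta_j^r. \tag{B.1}$$

Taking imaginary parts gives the same for $\arctan(\omega/\lambda_j)$.

**Lemma B.2 (Moving exponents).** *If $|S|=|T|$ and*

$$\sup_{\omega\in\mathbb R}\Bigl|\sum_S\log(\lambda_j-i\omega)-\sum_T\log(\lambda_j-i\omega)\Bigr|\le\delta\le\tfrac12,$$

*then the gap between $\chi\mathcal K_S$ and $\chi\mathcal K_T$ is at most $2\delta$.*

*Proof.* Let $h\in L^2(0,L)$ be orthogonal to $\chi\mathcal K_S$. For $j\in S$, set

$$h_j(u)=-\int_u^Le^{-\lambda_j(v-u)}h(v)\,dv\in L^2(0,L).$$

This function vanishes at both endpoints and satisfies $h_j'=\lambda_jh_j+h$. Hence $\widehat h_j=\widehat h/(z-\lambda_j)$.

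With $q_S(z)=\prod_S(\lambda_j-z)$, partial fractions give $q_T/q_S=1+\sum_Sc_j/(z-\lambda_j)$. The function $\widetilde h=h+\sum_Sc_jh_j\in L^2(0,L)$ has transform $q_T\cdot(\widehat h/q_S)$. Since $\widehat h/q_S$ is holomorphic for $\operatorname{Re}z>0$, we have $\widetilde h\perp\chi\mathcal K_T$.

Plancherel's theorem gives $\|\widetilde h-h\|\le(e^\delta-1)\|h\|\le2\delta\|h\|$. Exchanging $S$ and $T$ bounds the gap between the orthogonal complements, which is the required gap. ∎

*Proof of Theorem 1(i).* Apply Lemma B.1 to (B.1), with $O(\log P)$ blocks and $\delta=\epsilon/(2\kappa)$. Apply Lemma B.2 to $S\cup\{0\}$ and $T\cup\{0\}$. Projecting out their common constant leaves the gap unchanged. Thus $\mathcal P_S$ and $\mathcal P_T$ have gap at most $\epsilon/\kappa$ for $|\cdot|_I$, and their images under $X$ have gap at most $\epsilon$.

Signatures are additive. To list representatives, process the indices in order and keep one subset for each signature reached. This takes $O(P\mathcal N)$ signature updates. ∎

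## C Upper bounds on the PoSI width

By Assumption 2, replacing $X$ by $X^\infty$ changes each projector by at most $2/P$. By (1), (A.1) and (A.2), it changes $\Gamma$ by $O(1)$. We may therefore assume complete weights.

In this appendix every support includes $0$ and has size at most $n=s+1$, and $\Pi_S$ projects onto $\mathcal A\mathcal K_S$. Identity (1) is unchanged. We divide the indices as follows.

- If $a=0$, call every index *high* and set $\Omega=1$.
- If $a>0$, set $\Lambda=C_1n^3$, with $C_1$ chosen below, and $\Omega=\Lambda^{24}$. Call $j$ *low* if $\lambda_j\le\Lambda^2$, and *high* otherwise.

### C.1 Weighted norms

Define

$$\|f\|_{(\gamma)}^2=\frac1{2\pi}\int(\Omega+|\omega|)^{2\gamma}|\widehat f(i\omega)|^2d\omega.$$

Call an operator *tame* if it and its adjoint have norm at most $C$ for $\gamma=0$ and $\gamma=\frac14$, uniformly in $P$, $s$ and the support. By duality and interpolation, it is then uniformly bounded for $|\gamma|\le\frac14$.

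Bounded Fourier multipliers, multiplication by bounded Lipschitz functions, and multiplication by half-line indicators are bounded on $H^{1/4}(\mathbb R)$ (Strichartz, 1967). They are tame because $\|f\|_{(1/4)}^2\asymp\Omega^{1/2}\|f\|^2+\|f\|_{H^{1/4}}^2$.

Under $U$, integration from $a$ to $x$ becomes

$$f\mapsto\chi(u)e^{-u}\int_u^\infty e^{-(v-u)/2}\chi(v)f(v)\,dv.$$

Thus $\mathcal A$ is a fixed sum of products of the operators just listed, and is tame. For $f\in\mathcal K_{\{0,\ldots,d\}}$, inequalities (A.3) and (A.4) give

$$\|\mathcal Af\|_{H^{1/4}}\le C\|f\|_{H^1(0,L)}\le Cd^3\|\mathcal Af\|. \tag{C.1}$$

### C.2 Removing the low indices

Split $S=S_0\cup H$ into low and high indices. Let $Q$ project onto $\mathcal A\mathcal K_{S_0}$. By (C.1), $\|Qf\|_{(1/4)}\le C\Omega^{1/4}\|f\|$. Hence $Q$ and $\mathcal A_0=(\mathrm{Id}-Q)\mathcal A$ are tame.

Put $S_1=\{j\in S_0:\lambda_j>\Lambda\}$ and $B=B_{S_1}$, with $B=1$ if $a=0$. Since $\mathcal K_{S_1\cup H}=\mathcal K_{S_1}\oplus B\mathcal K_H$, we have $\mathcal K_S=\mathcal K_{S_0}+B\mathcal K_H$.

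**Lemma C.1.** *If $C_1$ is large enough, then $\|\mathcal A_0f\|\ge c\|f\|$ for all $f\in B\mathcal K_H$.*

*Proof.* For $a=0$ this is (A.4). Let $a>0$ and $\|f\|=1$. By (A.4), it suffices to show that $\operatorname{dist}(\chi f,\chi\mathcal K_{S_0})\ge\frac12$. Set

$$m(z)=\prod_{j\in S_0\setminus S_1}\frac{z-\lambda_j}{z+\Lambda},\qquad h=mf.$$

Then $h\perp\mathcal K_{S_0}$ on the half-line.

On the imaginary axis, $|m-1|\le\min(2,2n\Lambda/|\omega|)$, and (A.5) gives $|\widehat f|^2\le2n/\Lambda^2$. Integrating, and applying Lemma A.1 with $\nu=C_1n^2/2$, we obtain

$$\|h-f\|^2\le6n^2/\Lambda,\qquad \|e^{\nu u}h\|\le5\sqrt n. \tag{C.2}$$

Let $q\in\mathcal K_{S_0}$ with $\|\chi q\|=1$. By (A.3), $|q|\le C\Lambda^2$ on $[0,L]$. To control $q$ beyond $L$, we use Turán's first main theorem (Turán, 1984). If $G(r)=\sum_{i=1}^nb_iz_i^r$ with all $|z_i|\ge1$, and $k\ge0$ is an integer, then

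$$|G(0)|\le\{2e(k+n)/n\}^n\max_{k<r\le k+n}|G(r)|,$$

where $r$ ranges over integers.

For $u\ge L$, take $G(r)=q(u-rL/(n+1))$ and $k=\lceil(u-L)(n+1)/L\rceil$. The points in the maximum lie in $[0,L]$, and $k+n\le2nu/L$. Hence

$$|q(u)|\le C\Lambda^2(4eu/L)^n\le C\Lambda^2e^{3nu/L}.$$

Orthogonality and (C.2) now give, for large $C_1$,

$$|\langle\chi h,q\rangle|=\Bigl|\int_L^\infty hq\Bigr|\le C\sqrt n\,\Lambda^2e^{-\nu L/2}.$$

Choose $C_1$ so that this quantity, $\|h-f\|$ and $\|(1-\chi)h\|$ are all at most $\frac1{10}$ for every $n$. Then $\|\chi h\|\ge\frac8{10}$, and the required distance is at least $\frac6{10}$. ∎

### C.3 Stability of the projectors

The projector onto $B\mathcal K_H$ is the tame operator

$$R=B(Q_+-B_HQ_+\overline B_H)\overline B.$$

Put $N=R(\mathrm{Id}-\mathcal A_0^*\mathcal A_0)R$. It is tame, and Lemma C.1 gives $\|N\|\le1-c$ on $L^2$. The normal equations yield

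$$\Pi_S=Q+\mathcal A_0(\mathrm{Id}-N)^{-1}R\mathcal A_0^*. \tag{C.3}$$

By interpolation, $N$ has norm at most $(1-c)^{1-4\gamma}C^{4\gamma}$ for $\|\cdot\|_{(\pm\gamma)}$. Fix $\gamma\in(0,\frac14)$ so small that this is at most $1-c/2$. The Neumann series then shows that $(\mathrm{Id}-N)^{-1}$ and $\Pi_S$ are uniformly bounded in both norms.

All the operators in (C.3) are consequently bounded, uniformly in $\mu>0$, for the norm

$$\|f\|_{[\mu]}^2=\mu^{-2\gamma}\|f\|_{(\gamma)}^2+\mu^{2\gamma}\|f\|_{(-\gamma)}^2=\frac1{2\pi}\int W_\mu^2|\widehat f|^2d\omega,$$

where

$$W_\mu(\omega)^2=\Bigl(\frac{\Omega+|\omega|}\mu\Bigr)^{2\gamma}+\Bigl(\frac\mu{\Omega+|\omega|}\Bigr)^{2\gamma}\ge1.$$

**Lemma C.2.** *For supports $S_0\cup H$ and $S_0\cup H'$, put $\Delta=\sup_\omega|B_H-B_{H'}|/W_\mu$. Then*

$$\|(\Pi_{S_0\cup H}-\Pi_{S_0\cup H'})f\|\le C\Delta\|f\|_{[\mu]}.$$

*Proof.* The two supports share $Q$, $B$ and $\mathcal A_0$. Multiplication by $B_H-B_{H'}$, or by its conjugate, has norm at most $\Delta$ from $\|\cdot\|_{[\mu]}$ to $L^2$. Changing one factor at a time shows that $R-R'$, and then $N-N'$, have norm at most $C\Delta$ between these spaces. Now use (C.3) and

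$$(\mathrm{Id}-N)^{-1}R-(\mathrm{Id}-N')^{-1}R'=(\mathrm{Id}-N')^{-1}\{(N-N')(\mathrm{Id}-N)^{-1}R+R-R'\}.\qquad∎$$

### C.4 Proof of the upper bounds in Theorem 2

**Each direction has a scale.** Let $\ell=\ell_{j,S}$. The norm of $\ell\otimes\ell$ for $\|\cdot\|_{(\gamma)}$ is $\|\ell\|_{(\gamma)}\|\ell\|_{(-\gamma)}$, and by (1) it is at most $C$. Choose the power of two $\mu$ with $\mu\le\|\ell\|_{(\gamma)}^{1/\gamma}<2\mu$. Then

$$\|\ell\|_{[\mu]}\le C. \tag{C.4}$$

Jensen's inequality and (C.1) give $1\le\mu\le\|\ell\|_{(1/4)}^4\le C(\Omega+P^{12})$. Only $O(\log P)$ scales occur.

**Each scale has small entropy.** Fix $\mu$ and $0<\epsilon\le\frac12$. Classify low parts using Lemma B.1 and (B.1) with $\delta=\epsilon$. This uses $O(\log2\Omega)$ blocks.

Classify high parts to the same accuracy using $G_j=\arctan(\omega/\lambda_j)$, but only on the window $\{W_\mu\le1/\epsilon\}$. With $\rho=\epsilon^{-1/\gamma}$, every point of this window satisfies $\mu/\rho\le\Omega+|\omega|\le\mu\rho$. The blocks are as follows.

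- The indices with $\lambda_j\ge3\mu\rho$ form one block, with $\zeta_j=\mu\rho/\lambda_j$, by the arctangent series.
- If $\mu/\rho\ge2\Omega$, then $|\omega|\ge\mu/(2\rho)$. The indices with $\lambda_j\le\mu/(6\rho)$ then form one block, with $\zeta_j=2\rho\lambda_j/\mu$, because $G_j=\operatorname{sign}(\omega)\pi/2-\arctan(\lambda_j/\omega)$.
- Whether or not that condition holds, the remaining indices occupy $O(\log(\Omega\rho))$ dyadic blocks.

The logarithm of the total number of classes is at most

$$C\log(\Omega/\epsilon)\log^2(2s/\epsilon). \tag{C.5}$$

Let $S=S_0\cup H$ and $T=T_0\cup H'$ share a class. Then $|B_H-B_{H'}|/W_\mu\le2\epsilon$ both inside and outside the window. Compare $S$ with $S_0\cup H'$ by Lemma C.2, and the latter with $T$ by Lemma B.2 and (A.4). This gives

$$\|(\Pi_S-\Pi_T)f\|\le C\epsilon\|f\|_{[\mu]}.$$

Group the directions of scale $\mu$ by the classes of $S$ and $S\setminus j$. By (1), (A.1) and (C.4), directions in one group agree up to sign and an error $C\epsilon$. Thus a constant multiple of (C.5) bounds their log covering number at radius $C\epsilon$.

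**Combining the scales.** Dudley's inequality bounds the expected maximum at each scale by $C\sqrt{\log2\Omega}\,\log2s$. Each such maximum is 1-sub-Gaussian about its mean. Maximizing over $O(\log P)$ scales gives

$$\Gamma(P,s)\le\sqrt{2\log\log P}+C\sqrt{\log2\Omega}\,\log2s.$$

Finally, $\Omega=1$ if $a=0$, and $\log2\Omega\le C\log2s$ otherwise. ∎

## D Lower bounds

Supports again exclude $0$. Identify $\sum c_je^{-\lambda_ju}\in\mathcal K_S$ with the derivative of $\sum c_jx^j$, so that $X$ acts on $\mathcal K_S$.

Consider a span of at most $P^{1/4}$ exponentials with $\lambda_j\ge\sqrt P$. By Lemma A.1, each of its unit vectors has norm $o(1)$ outside $0\le u\le P^{-1/8}$, uniformly as $P\to\infty$. Restricting to $I$ and subtracting the mean therefore change the norm by $o(1)$. After rescaling $X$, on every such span and for large $P$,

$$\|f\|/(2\kappa)\le\|Xf\|\le\|f\|. \tag{D.1}$$

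### D.1 Supports with different phases

Let $n$ be large with $n^{16}\le P$. Put $\eta=A/\log n$ for a constant $A\ge50$, and $v_i=v_0+i\eta$ for $1\le i\le D$. Require

$$D\le n^{1/10},\qquad e^{v_0}\ge\sqrt P,\qquad e^{v_D}\le P/2.$$

For $\mathbf k\in[n]^D$, let $S(\mathbf k)$ contain, for each $i$, the first $nk_i$ indices with $\lambda_j\ge e^{v_i}$. These clusters are disjoint and contain at most $Dn^2$ indices in total. Hence (D.1) applies to the union of any two such supports.

Moving each exponent to the start of its cluster changes the total Blaschke phase by at most $Dn^4/\sqrt P=o(1)$. For $\mathbf d=\mathbf k-\mathbf k'\ne0$, it follows uniformly in $v$ that

$$\frac{B_{S(\mathbf k)}}{B_{S(\mathbf k')}}(ie^v)=e^{-i\Theta(v)}+o(1),\qquad \Theta(v)=2n\sum_ld_l\arctan e^{v-v_l}.$$

We have $\Theta'(v)=n\sum_ld_l\operatorname{sech}(v-v_l)$. The Fourier transform of $\operatorname{sech}$ gives

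$$\sum_ld_l\Theta'(v_l)=\frac n2\int\operatorname{sech}\frac{\pi t}2\,\Bigl|\sum_ld_le^{itv_l}\Bigr|^2dt\ge ne^{-\pi^2/(2\eta)}\|\mathbf d\|_2^2\ge n^{4/5}\|\mathbf d\|_1^2.$$

The first inequality restricts the integral to $|t|\le\pi/\eta$ and uses Parseval's identity. The second uses $A\ge50$ and $\|\mathbf d\|_2^2\ge\|\mathbf d\|_1^2/D$. Since $|\Theta''|\le n\|\mathbf d\|_1$, we obtain

$$Z:=\max_l|\Theta'(v_l)|\ge n^{4/5},\qquad \|\Theta''\|_\infty/Z^2\le n^{-3/5}. \tag{D.2}$$

### D.2 Proof of Theorem 1(ii)

Take $n=\lfloor P^{1/16}\rfloor$, $A=50$, $e^{v_0}=\sqrt P$ and $D=\lfloor\log P/(3\eta)\rfloor$. This gives $n^D\ge\exp\{c(\log P)^3\}$ supports.

Order two of them, $S$ and $T$, so that $\Theta'(v_l)=-Z$ at a maximizing index. Put $\omega_*=e^{v_l}$ and $\tau=Z/\omega_*$. By (D.2) and Taylor's theorem,

$$(B_S/B_T)(i\omega)=e^{-i\Theta(v_l)}e^{i\tau(\omega-\omega_*)}+o(1),$$

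uniformly over pairs and over bounded values of $\tau(\omega-\omega_*)$.

Complexification preserves gaps, so we may test with $h=\tau^{-1/2}e^{i\omega_*u}\mathbf 1_{(0,\tau)}$. Its spectral mass has a fixed integrable profile in $\tau(\omega-\omega_*)$. Hence $(B_S/B_T)h$ is within $o(1)$ of a unimodular multiple of $h(\cdot+\tau)$, which is supported on the negative half-line.

The unit vector $B_Sh\in L^2(0,\infty)$ is orthogonal to $\mathcal K_S$. Its distance from $\mathcal K_T$ is $\|Q_+\overline B_TB_Sh\|=o(1)$. The half-line gap is therefore $1-o(1)$, and (D.1) gives a gap of at least $1/(3\kappa)$ under $X$. ∎

### D.3 Proof of the lower bound in Theorem 2

Let $\kappa$ be a constant upper bound on the distortion, and set $\vartheta=1/(32\kappa^2)$. We construct two families of vectors (A.5) with pairwise inner products at most $\vartheta$ in modulus.

**Single terms.** Choose exponents in $[\sqrt P,P]$ with consecutive ratios at least $4/\vartheta^2$. The inner products are $2\sqrt{\lambda\lambda'}/(\lambda+\lambda')\le\vartheta$. For large $P$, this family has at least $c\log P$ members.

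**One term with many adjustment sets.** For large $s$, take $n=\lfloor s^{1/16}\rfloor$, $j=\lfloor P/6\rfloor$, $e^{v_0}=\lambda_j$ and $D=\lfloor1/\eta\rfloor$. The supports $S(\mathbf k)\cup\{j\}$ have size at most $s$, and (D.1) still applies to the union of any two. By (A.5), two of their directions for term $j$ have inner product

$$\frac1\pi\int\operatorname{sech}(v-v_0)\cos\Theta(v)\,dv+o(1). \tag{D.3}$$

Choose $R_0\ge1$ so that $|v-v_0|>R_0$ contributes at most $\vartheta/4$. On the remaining window put $y=e^{2(v-v_0)}$ and $y_l=e^{2(v_l-v_0)}\in[1,e^2]$. Then

$$\Theta'(v)=\frac{\sqrt y\,q(y)}{\prod_l(y+y_l)},\qquad \deg q<D.$$

The factor multiplying $q$ varies by at most $C^D$ on this window.

Suppose that $|\Theta'|\le\sqrt n$ on a subset of the window of measure above $\vartheta/4$. The Remez inequality then gives $Z\le C_2^D\sqrt n$, where $C_2$ depends only on $\vartheta$. Choose $A\ge\max(50,10\log C_2)$. Then $Z\le n^{3/5}$, contradicting (D.2).

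The rest of the window consists of $O(D)$ intervals on which $\Theta'$ is monotone and $|\Theta'|>\sqrt n$, because $\Theta'$ is rational in $e^v$ of degree $O(D)$. Integration by parts bounds their total contribution by $O(D/\sqrt n)$. Thus (D.3) has modulus at most $\vartheta$ for large $s$. This family has $n^D\ge\exp\{c(\log s)^2\}$ members.

**Transfer to the design.** For a member $e=e_{j,S}$ of either family, write $\ell_{j,S}=Xf$ with $f\in\mathcal K_S$. By (D.1),

$$\|f\|\le2\kappa,\qquad |\langle f,e\rangle|=\operatorname{dist}(f,\mathcal K_{S\setminus j})\ge1.$$

If another member has $\|\ell'-\ell\|\le1/(4\kappa)$, then $\|f'-f\|\le\frac12$ and $|\langle f,e'\rangle|\ge\frac12$. If $k$ members have this property, summing their vectors $e'$ with suitable signs gives

$$k/2\le2\kappa(k+k^2\vartheta)^{1/2},$$

so $k\le32\kappa^2$.

A fixed fraction of each family therefore has design directions separated by $1/(4\kappa)$. Sudakov's inequality gives $\Gamma\ge c\sqrt{\log\log P}$ for large $P$, and $\Gamma\ge c\log s$ for large $s$. The remaining cases follow from $\Gamma\ge\sqrt{2/\pi}$. ∎

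## E Simultaneous coverage

*Proof of Theorem 3.* Here $C_*$ denotes an absolute exponent that may increase between occurrences. All estimates are uniform in $(j,S)$, and $c_0$ is chosen small relative to $1/C_*$.

**The pilot.** Each fitting interval has length of order $M^{-1/5}$ and contains order $M^{4/5}$ points. Its rescaled cubic Gram matrix converges uniformly to a fixed nonsingular matrix. Taylor's theorem and a Gaussian union bound give

$$\|\mathcal L\|\le C,\qquad \|\mathbb E\widehat x-x^\star\|_\infty=O(M^{-4/5}),\qquad \|\widehat x-x^\star\|_\infty=O_p(M^{-2/5}\sqrt{\log M}).$$

**Uniform linearization.** Give $\mathcal P$ the norm $\|Xp\|\asymp|p|_I$. By (A.3) and Taylor expansion, $p$, $p'$ and $p''$ are bounded by $CP^7\|Xp\|$ within distance $P^{-2}$ of $I$. On the ball $\|z-x^\star\|_\infty\le cP^{-7}$, the first two derivatives of $z\mapsto X_z$ are therefore $O(P^7)$, and $\|X_z-X\|\le\frac12$. The pilot lies in this ball with probability tending to one.

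Let $\pi_S$ be the orthogonal projector onto $\mathcal P_S$, and set $G_z=\pi_SX_z^*X_z\pi_S+\mathrm{Id}-\pi_S$. Then $\|G_z^{-1}\|\le4$ and

$$p_S(z)=G_z^{-1}\pi_SX_z^*\Pi_\Psi z,\qquad \beta_{j,S}(z)=\varrho_{j,S}\langle r,p_S(z)\rangle, \tag{E.1}$$

where $\varrho_{j,S}$ and the unit vector $r$ are evaluated at $x^\star$. The first two derivatives of $\beta_{j,S}(z)/\varrho_{j,S}$ are thus $O(P^{C_*})$. Since $\tau_{j,S}\ge P^{-1/2}$, Taylor's theorem gives

$$\frac{\sqrt M(\widehat\beta_{j,S}-\beta_{j,S})}{\sigma\varrho_{j,S}\tau_{j,S}}=\langle\mathbf u_{j,S},\varepsilon\rangle+O_p(P^{C_*}M^{-3/10}\log M). \tag{E.2}$$

**Plug-in errors.** The vector $r(z)$ is the normalization of $G_z^{-1}r$. The number $\varrho_{j,S}(z)$ is the norm of the coefficient functional on $\mathcal P_S$ for $\|X_z\cdot\|$. Together with (2) and (E.1), this shows that

$$\Bigl|\frac{\widehat\varrho_{j,S}}{\varrho_{j,S}}-1\Bigr|+\Bigl|\frac{\widehat\tau_{j,S}}{\tau_{j,S}}-1\Bigr|+\|\widehat{\mathbf u}_{j,S}-\mathbf u_{j,S}\|=O_p(P^{C_*}M^{-1/3}).$$

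There are at most $P2^P$ pairs, so (A.2) gives

$$\mathbb E_g\max_{j,S}|\langle\widehat{\mathbf u}_{j,S}-\mathbf u_{j,S},g\rangle|=o_p(1). \tag{E.3}$$

**Coverage.** Fix $0<\delta'<\min(\delta/2,1-\alpha)$. By (E.3) and Markov's inequality, with probability tending to one, $\widehat k+\delta'$ is at least the deterministic $(1-\alpha-\delta')$-quantile of $\max_{j,S}|\langle\mathbf u_{j,S},g\rangle|$.

Equation (E.2) and consistency of the scale factors then give simultaneous coverage at least $1-\alpha-\delta'-o(1)$. Let $\delta'\downarrow0$.

**Size of the multiplier.** At $x^\star$, equations (2) and (E.1) express $\mathbf u_{j,S}$ as an $O(P^{C_*})$-Lipschitz function of $(\pi_S,r)$ that is odd in $r$. Apply Theorem 1(i) with $\epsilon=cP^{-C_*-1}$, and group pairs by the classes of $S$ and $S\setminus j$.

There are at most $\exp\{C(\log P)^3\}$ groups. By (1) and (A.1), the vectors $\mathbf u_{j,S}$ in one group agree up to sign and an error $1/P$. Applying (A.2) separately to the representatives and to the errors gives

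$$\mathbb E\max_{j,S}|\langle\mathbf u_{j,S},g\rangle|\le C(\log P)^{3/2}.$$

Since $\|\widehat{\mathbf u}_{j,S}\|\le1$, equation (E.3) and Gaussian concentration conditional on the data give the stated bound on $\widehat k$. ∎
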